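# Lower bounds for $\mathcal H$-matrix approximants to Cholesky factors of BEM matrices: the role of the ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf V\in\mathbb R^{N\times N}$ be the lowest-order Galerkin matrix of the simple-layer operator on a quasiuniform mesh of width $h$ on the boundary of a Lipschitz polytope in $\mathbb R^d$, $d\in\{2,3\}$. If the unknowns are ordered along a geometric cluster tree, the Cholesky factor of $\mathbf V$ is known to have blockwise low-rank approximants of any algebraic accuracy with almost linear storage. We show that this fails for almost all orderings. For all but a fraction $\mathcal O(N^{-1/2})$ of them, an approximant with relative error $ch^{d+1}$ in the spectral norm needs storage at least $cN^{3/2}/\log N$, whatever block partition is used. If the partition is fixed independently of the ordering, it needs $cN^2$. The exponent $3/2$ is optimal. In contrast, a product of $\lceil\log_2N\rceil$ blockwise low-rank matrices reaches this accuracy with almost linear storage for every ordering.

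## 1. Introduction

Fast direct solvers for the boundary element method (BEM) replace the triangular factors of a dense Galerkin matrix by blockwise low-rank matrices, such as $\mathcal H$-matrices [Hac99, Beb05] or mosaic-skeleton approximations [Tyr96]. For finite element matrices, such approximants were shown to exist for the inverse in [BH03] and for the $LU$ factors in [Beb07, GKL09]. Faustmann, Melenk, and Praetorius [FMP16] proved both results for the Galerkin matrix $\mathbf V$ of the simple-layer operator, with an error that decays like $\exp(-br^{1/(d+1)})$ in the block rank $r$. Later work covers the hypersingular operator [FMP17] and, for inverses, the fractional Laplacian [KM19] and non-uniform finite element meshes [AFM21]. For the underlying approximation problem for harmonic functions with rough coefficients, the exponent has been improved to $1/(d-1)$; see [HMP26] and the references there.

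The Cholesky factor, unlike the inverse, depends on the order of elimination, and [FMP16, Theorem 2.11] assumes that this order is induced by the cluster tree. There are reasons to hope that the assumption is technical. The local approximation result behind that theorem holds uniformly over *all* sets of eliminated elements. Moreover, a very different ordering is known to work for Green's matrices of local elliptic operators of sufficiently high order: in a coarse-to-fine ("maximin") ordering, their Cholesky factors are sparse up to exponentially small errors [SSO21]. Random orderings also perform well in related statistical computations [Gui18]. On the other hand, [BZTK21] observed that random tile pivoting increased the ranks for a fractional diffusion matrix, and called for an analysis of such effects.

In the present paper we determine the cost of an arbitrary ordering, up to logarithmic factors, at relative accuracy $ch^{d+1}$. The table lists the storage needed for the Cholesky factor of $\mathbf V$, with logarithms omitted.

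| Ordering | Format | Storage | Source |
|---|---|---|---|
| geometric cluster tree | standard partition | $N$ | [FMP16] |
| almost every | any partition fixed beforehand | $N^2$ | Theorem 2.3 (ii) |
| almost every | best partition for that ordering | $N^{3/2}$ | Theorems 2.3 (i), 2.5 (i) |
| every | product of $\lceil\log_2N\rceil$ factors | $N$ | Theorem 2.5 (ii) |

The main result is the lower bound in the third line. It covers all partitions of the matrix into Cartesian blocks, so no choice of row tree, column tree, or admissibility condition avoids it. We are not aware of an earlier lower bound of this kind for factors of BEM matrices.

The proof has two ingredients. The first is a two-sided pointwise estimate for the Schur complements that occur late in the elimination. We obtain it without a discrete maximum principle, by adapting the localization of energy-minimizing basis functions in [MP14, Owh17] to a non-local energy. The estimate implies that the Cholesky factor records whether certain elements were eliminated just before or just after certain others. The second ingredient is that a matrix of low rank cannot record so many independent bits. Here we use Warren's bound on sign patterns [War68]. Counting arguments of this type go back to work on the sign rank and the rigidity of random matrices [AFR85, PR94].

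The paper is organized as follows. Section 2 states the results. Section 3 contains the estimate for the Schur complements. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 extends the lower bound to factorizations with a small residual and to certain coarse-to-fine orderings.

## 2. Main Results

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$. For $d=2$ we assume $\operatorname{diam}\Omega<1$. Denote by $G$ the fundamental solution of $-\Delta$, and by $\widetilde V\phi=\int_\Gamma G(\cdot-y)\phi(y)\,ds_y$ the simple-layer potential. Its trace $V:H^{-1/2}(\Gamma)\to H^{1/2}(\Gamma)$ is a symmetric elliptic isomorphism; see [SS11] for this and the other standard mapping properties.

Let $\{T_i: i\in\mathcal I\}$, $\mathcal I=\{1,\dots,N\}$, be a regular mesh of $\Gamma$ consisting of segments or triangles. We assume it to be quasiuniform: $T_i$ has diameter at most $h$ and contains a $(d-1)$-dimensional ball with center $x_i$ and radius $h/\gamma$. Unless stated otherwise, constants, including those hidden in $\lesssim$ and $\simeq$, depend only on $\Omega$ and $\gamma$. With the characteristic functions $\chi_i$ of the elements, put $\mathbf V_{ij}=\langle V\chi_j,\chi_i\rangle$. We use the standard estimates

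$$N\simeq h^{1-d},\qquad \|\mathbf V\|_2\simeq h^{d-1},\qquad \|\mathbf V^{-1}\|_2\lesssim h^{-d}.\tag{2.1}$$

**Definition 2.1 (ordering, Cholesky factor).** An *ordering* is a bijection $\pi:\mathcal I\to\{1,\dots,N\}$. A matrix $\mathbf M$ is *$\pi$-triangular* if $\mathbf M_{ij}=0$ whenever $\pi(i)<\pi(j)$. We write $\mathbf C_\pi$ for the unique $\pi$-triangular matrix with positive diagonal such that $\mathbf V=\mathbf C_\pi\mathbf C_\pi^T$.

**Definition 2.2 (partition, storage).** A *partition* $P$ is a decomposition of $\mathcal I\times\mathcal I$ into disjoint blocks $\tau\times\sigma$, where $\tau,\sigma$ are arbitrary subsets of $\mathcal I$. For $\mathbf M\in\mathbb R^{N\times N}$, set

$$\operatorname{St}(\mathbf M,P):=\sum_{\tau\times\sigma\in P}(|\tau|+|\sigma|)\operatorname{rank}\mathbf M|_{\tau\times\sigma},\qquad \operatorname{St}(\mathbf M):=\min_P\operatorname{St}(\mathbf M,P).$$

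This counts the entries of the low-rank factors. Storing a block in full instead saves at most a factor $2$. Thus $\operatorname{St}(\mathbf M,P)/N$ is equivalent to the mosaic rank of [Tyr96]. Sparse matrices are included, since a matrix with $n$ non-zero entries has $\operatorname{St}\le 2n$.

### 2.1. Lower bounds

**Theorem 2.3.** *There are constants $c,C>0$, depending only on $\Omega$ and $\gamma$, with the following properties. Consider matrices $\widetilde{\mathbf C}$ such that*

$$\|\mathbf C_\pi-\widetilde{\mathbf C}\|_2\le c\,h^{d+1}\|\mathbf C_\pi\|_2.\tag{2.2}$$

*(i) For all but a fraction $CN^{-1/2}$ of the orderings $\pi$, every such matrix satisfies*

$$\operatorname{St}(\widetilde{\mathbf C})\ge c\,\frac{N^{3/2}}{\log N}.$$

*(ii) Let a partition $P$ be given. For all but a fraction $CN^{-1/2}$ of the orderings $\pi$, every such matrix satisfies $\operatorname{St}(\widetilde{\mathbf C},P)\ge cN^2$.*

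**Remark 2.4.** For a geometric cluster tree and its ordering, [FMP16, Theorem 2.11] achieves (2.2) with block rank $\mathcal O(\log^{d+1}N)$.

Some algebraically small tolerance is needed in Theorem 2.3. Indeed, $V:L^2(\Gamma)\to H^1(\Gamma)$ is bounded, so the $r$-th singular value of $\mathbf C_\pi$ is $\lesssim r^{-1/(2d-2)}\|\mathbf C_\pi\|_2$. A single block of rank $\mathcal O(\varepsilon^{2-2d})$ therefore gives relative accuracy $\varepsilon$. We do not claim that the power $d+1$ in (2.2) is the smallest possible, and the theorem does not rule out cheap preconditioners of low accuracy.

### 2.2. Upper bounds for every ordering

The next theorem shows that the exponent $3/2$ is optimal, and that the obstruction disappears if products are allowed.

**Theorem 2.5.** *Let $\pi$ be any ordering and let $\varepsilon\in(0,1)$.*

*(i) There is a $\pi$-triangular matrix $\widetilde{\mathbf C}$ with*

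$$\|\mathbf C_\pi-\widetilde{\mathbf C}\|_2\le\varepsilon\|\mathbf C_\pi\|_2,\qquad \operatorname{St}(\widetilde{\mathbf C})\lesssim N^{3/2}\log^{d+1}(N/\varepsilon).$$

*(ii) With $n=\lceil\log_2N\rceil$, there are matrices $\widetilde{\mathbf F}_1,\dots,\widetilde{\mathbf F}_n$ with*

$$\|\mathbf C_\pi-\widetilde{\mathbf F}_1\cdots\widetilde{\mathbf F}_n\|_2\le\varepsilon\|\mathbf C_\pi\|_2,\qquad \operatorname{St}(\widetilde{\mathbf F}_\nu)\lesssim N\log N\,\log^{d+1}(N/\varepsilon).$$

**Remark 2.6.** A cost of $N^{3/2}$ for one level and an almost linear cost for logarithmically many levels is familiar from butterfly algorithms for oscillatory kernels [CDY09]. Here the kernel does not oscillate, and the ordering alone produces this behavior.

## 3. Pointwise estimates for Schur complements

In this section and the next we assume that $N$ is sufficiently large. This is no restriction in Theorem 2.3, since $C$ may be increased.

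We write $B(x,R)$ for closed balls. Place the origin in the interior of a face of $\Gamma$, and let $H$ be the hyperplane containing that face. Fix $R_\Gamma>0$ with $\Gamma\cap B(0,4R_\Gamma)=H\cap B(0,4R_\Gamma)$, and put $D:=\Gamma\cap B(0,R_\Gamma)$. Fix a smooth function $0\le\zeta\le1$ that equals $1$ on $B(0,2R_\Gamma)$ and vanishes outside $B(0,3R_\Gamma)$.

**In Sections 3, 4, and 6, lengths are measured in units of $h$.** That is, $\Gamma$, $T_i$, $x_i$, $D$, and $\zeta$ are transported by $x\mapsto x/h$ and keep their names. The elements then have diameter at most $1$, and the centers have mutual distances $\gtrsim1$. Every center has another one within distance $2$, and $B(x_i,s)$ contains $\simeq s^{d-1}$ centers for $2\le s\lesssim1/h$.

For functions on the dilated surface, define

$$a(u,v):=h^{2-d}\langle V^{-1}u(\cdot/h),v(\cdot/h)\rangle,\qquad \|v\|_a^2:=a(v,v).$$

By scaling,

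$$\|v\|_a^2\simeq|v|_{1/2}^2+h\|v\|_{L^2(\Gamma)}^2,\qquad |v|_{1/2}^2:=\int_\Gamma\int_\Gamma\frac{|v(x)-v(y)|^2}{|x-y|^d}\,ds_y\,ds_x.\tag{3.1}$$

We also rescale the matrices: $\mathbf A:=h^{-d}\mathbf V$ and $\mathbf L_\pi:=h^{-d/2}\mathbf C_\pi$. By (2.1), $\|\mathbf L_\pi\|_2\simeq h^{-1/2}$ and $\|\mathbf A^{-1}\|_2\lesssim1$. Among all functions with given element integrals, the image under $V$ of the Galerkin solution has the least energy, because it is $a$-orthogonal to all functions whose element integrals vanish. Hence

$$\mathbf z^T\mathbf A^{-1}\mathbf z=\min\Big\{\|v\|_a^2:\ \int_{T_k}v=\mathbf z_k\ \text{ for all }k\in\mathcal I\Big\}.\tag{3.2}$$

For $\Lambda\subset\mathcal I$, let

$$\mathbf S_\Lambda:=(\mathbf A^{-1}|_{\Lambda\times\Lambda})^{-1}$$

be the Schur complement of $\mathbf A$ that remains after all indices outside $\Lambda$ have been eliminated.

**Definition 3.1 (isolated index).** Let $\Lambda_0\subset\mathcal I$ and $K\ge\max\{4,2/R_\Gamma\}$. An index $i\in\Lambda_0$ is *$K$-isolated in $\Lambda_0$* if

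- (I1) $|x_i|\le1/(Kh)$;
- (I2) $|x_k-x_i|>K$ for all $k\in\Lambda_0\setminus\{i\}$;
- (I3) for every $k\in\mathcal I$ there is $k'\notin\Lambda_0$ with $|x_{k'}-x_k|\le2+|x_k-x_i|^{1/6}$.

Condition (I3) allows $\Lambda_0$ to contain large clumps far from $x_i$, as a random set does. The aim of this section is the following result.

**Proposition 3.2.** *There is $K$, depending only on $\Omega$ and $\gamma$, such that the following holds. If $i\ne j$ are $K$-isolated in $\Lambda_0$ and $\{i,j\}\subset\Lambda\subset\Lambda_0$, then*

$$\mathbf S_\Lambda(i,i)\simeq1,\qquad \mathbf S_\Lambda(i,j)\simeq|x_i-x_j|^{-d}.$$

*In particular, $\mathbf S_\Lambda(i,j)$ is positive.*

The proof is given at the end of the section. Until then, all constants are independent of $K$.

### 3.1. The kernel of $V^{-1}$ on a face

**Lemma 3.3.** *Let $c_2=2/\pi$ and $c_3=1/\pi$. Let $u,v\in H^{1/2}(\Gamma)$ have disjoint supports, with $\operatorname{supp}u\subset D$. Then*

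$$a(u,v)=-c_d\int_\Gamma\int_\Gamma\frac{\zeta(x)v(x)u(y)}{|x-y|^d}\,ds_y\,ds_x+\mathcal R(u,v),$$

*where $|\mathcal R(u,v)|\lesssim h^{d/2}\|u\|_{L^1}\|v\|_a$. If also $\operatorname{supp}v\subset D$, then $|\mathcal R(u,v)|\lesssim h^d\|u\|_{L^1}\|v\|_{L^1}$.*

*Proof.* We work on the original surface. There, the two bounds to be shown read $|\mathcal R|\lesssim\|u\|_{L^1}\|v\|_{H^{1/2}}$ and $|\mathcal R|\lesssim\|u\|_{L^1}\|v\|_{L^1}$.

Let $\mathcal P(x,y)=\frac{c_d}2\operatorname{dist}(x,H)|x-y|^{-d}$ be the Poisson kernel of the two half-spaces, and put $U=\int\mathcal P(\cdot,y)u(y)\,ds_y$. Then $U\in H^1_{\rm loc}(\mathbb R^d)$ has trace $u$ on $H$. Moreover, $-\Delta U$ is a layer on $H$ with a density $\psi\in H^{-1/2}(H)$, and

$$\psi(x)=-c_d\int u(y)|x-y|^{-d}\,ds_y\qquad\text{for }x\notin\operatorname{supp}u.$$

Therefore $-\Delta(\zeta U)$ is the sum of the layer $\zeta\psi$ and the function $\int u(y)f_y\,ds_y$, where

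$$f_y:=-2\nabla\zeta\cdot\nabla\mathcal P(\cdot,y)-\mathcal P(\cdot,y)\Delta\zeta.$$

For $y\in D$, the functions $f_y$ are uniformly bounded and vanish outside $B(0,3R_\Gamma)\setminus B(0,2R_\Gamma)$. Since $\zeta U$ has compact support, it equals $G*(-\Delta(\zeta U))$. Taking traces on $\Gamma$ and applying $V^{-1}$ gives

$$V^{-1}u=\zeta\psi+\int u(y)\kappa_y\,ds_y,\qquad \kappa_y:=V^{-1}\big((G*f_y)|_\Gamma\big).$$

We have $\|\kappa_y\|_{H^{-1/2}(\Gamma)}\lesssim1$, which proves the first bound.

The function $\widetilde V\kappa_y-G*f_y$ is uniformly bounded in $H^1(B(0,2R_\Gamma))$. It is harmonic in both halves of this ball and vanishes on $H$. Odd reflection and interior estimates bound its one-sided normal derivatives on $H\cap B(0,3R_\Gamma/2)$. Their jump is $-\kappa_y$. So $\kappa_y$ is uniformly bounded there, which proves the second bound. ∎

### 3.2. Localization of energy minimizers

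**Lemma 3.4.** *Let $i$ be $K$-isolated in $\Lambda_0$. If $v\in H^{1/2}(\Gamma)$ satisfies $\int_{T_k}v=0$ for all $k\notin\Lambda_0$, then*

$$\int_\Gamma(1+|x-x_i|)^{-1/2}\,v(x)^2\,ds_x\lesssim\|v\|_a^2.$$

*Proof.* Let $x\in T_k$, and take $k'$ from (I3). For $y\in T_{k'}$ we have $|x-y|^d\lesssim(1+|x-x_i|)^{1/2}$, because $d\le3$. Since $v$ has mean zero on $T_{k'}$,

$$v(x)^2\lesssim\int_{T_{k'}}|v(x)-v(y)|^2\,ds_y\lesssim(1+|x-x_i|)^{1/2}\int_\Gamma\frac{|v(x)-v(y)|^2}{|x-y|^d}\,ds_y.$$

Divide by the weight, integrate, and use (3.1). ∎

For each $k$, choose a function $b_k\ge0$ supported in $T_k$, with $\int b_k=1$ and Lipschitz constant $\lesssim1$. Then $\|b_k\|_a\lesssim1$. For any $x,y$, at most two of the differences $b_k(x)-b_k(y)$ are non-zero. Hence (3.1) gives

$$\Big\|\sum_k\mathbf z_kb_k\Big\|_a\lesssim\|\mathbf z\|_2.\tag{3.3}$$

**Lemma 3.5.** *There is a constant $R_0$ with the following property. Let $i$ be $K$-isolated in $\Lambda_0$, let $\Lambda'\subset\Lambda_0\setminus\{i\}$, and put*

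$$X:=\Big\{v\in H^{1/2}(\Gamma):\int_{T_k}v=0\text{ for all }k\notin\Lambda'\Big\}.$$

*Let $u_i$ minimize $\|\cdot\|_a$ on $b_i+X$. For $R_0\le R\le R_\Gamma/(2h)$, there is $\widetilde u_i\in b_i+X$, supported in $B(x_i,R)$, with*

$$\|\widetilde u_i-u_i\|_a\lesssim g(R):=R^{-d/2-1/4}+h^{d/2},\qquad\|\widetilde u_i\|_{L^1}\lesssim1,\qquad\Big|\int_\Gamma\widetilde u_i-1\Big|\lesssim K^{-1/4}.$$

*Proof.* All balls in this proof are centered at $x_i$. For $R\ge1$, let $X(R)$ consist of the functions in $X$ supported in $B(R)$. Let $u^R$ minimize $\|\cdot\|_a$ on $b_i+X(R)$, and put $e(R):=\|u^R-u_i\|_a$. The function $u_i$ is $a$-orthogonal to $X$, and $u^R$ is $a$-orthogonal to $X(R)$. Consequently,

$$\|u^R-u^{R'}\|_a^2=e(R)^2-e(R')^2\qquad\text{for }R\le R'.\tag{3.4}$$

In the first two steps, let $\delta\in(0,1)$, $R\ge16\delta^{-2}$, and $R':=(1+\delta)R\le R_\Gamma/(2h)$. Note that $w:=\delta R\ge4R^{1/2}\ge16$.

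**Step 1:** We show that every $v\in X$ can be written as $v_1+v_2$, where $v_1\in X(R')$, the function $v_2\in X$ vanishes on $B(R+w/4)$, and $\|v_2\|_a\le C_1\|v\|_a$ with $C_1$ independent of $\delta$ and $R$.

Let $0\le\eta\le1$ have Lipschitz constant at most $4/w$, with $\eta=1$ on $B(R+w/2)$ and $\eta=0$ outside $B(R'-1)$. Define

$$v_1:=\eta v-\sum_{k\notin\Lambda'}\mathbf z_kb_k,\qquad\mathbf z_k:=\int_{T_k}\eta v=\int_{T_k}(\eta-\eta(x_k))v.$$

Only elements on which $\eta$ is not constant contribute to the sum. This gives the support properties. By Lemma 3.4,

$$\|v\|^2_{L^2(\Gamma\cap B(R'))}\lesssim R^{1/2}\|v\|_a^2\le w\|v\|_a^2,$$

and therefore $\|\mathbf z\|_2\lesssim\|v\|_a$. In $|\eta v|_{1/2}^2$ it suffices, by symmetry, to integrate over $y\in\operatorname{supp}\eta$. Writing

$$\eta(x)v(x)-\eta(y)v(y)=\eta(x)(v(x)-v(y))+(\eta(x)-\eta(y))v(y)$$

and using $\int_\Gamma\min\{1,|x-y|^2w^{-2}\}|x-y|^{-d}\,ds_x\lesssim w^{-1}$, we get

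$$|\eta v|_{1/2}^2\lesssim|v|_{1/2}^2+w^{-1}\|v\|^2_{L^2(\Gamma\cap B(R'))}\lesssim\|v\|_a^2.$$

The claim follows from (3.1) and (3.3).

**Step 2:** We show that

$$e(R')\le\theta\,e(R)+C_\delta\|u^R\|_{L^1}\,g(R),\tag{3.5}$$

with $\theta<1$ independent of $\delta$. Apply Step 1 to $v=u^{R'}-u_i$. By orthogonality,

$$e(R')^2=a(u^{R'},v_2)=a(u^{R'}-u^R,v_2)+a(u^R,v_2).$$

For $y\in B(R)$ and $x\in\operatorname{supp}v_2$, we have $|x-y|\ge\delta|x-x_i|/5$. The Cauchy–Schwarz inequality and Lemma 3.4 give

$$\int_{\Gamma\setminus B(R)}\frac{|v_2(x)|}{|x-x_i|^d}\,ds_x\lesssim\Big(\int_{\Gamma\setminus B(R)}|x-x_i|^{1/2-2d}\,ds_x\Big)^{1/2}\|v_2\|_a\lesssim R^{-d/2-1/4}\|v_2\|_a.$$

By (I1), $u^R$ is supported in $D$. So Lemma 3.3 yields $|a(u^R,v_2)|\le F\|v_2\|_a$ with $F:=C_\delta\|u^R\|_{L^1}g(R)$. Together with (3.4), we obtain

$$e(R')\le C_1\Big(\sqrt{e(R)^2-e(R')^2}+F\Big).$$

Squaring and rearranging gives $e(R')^2\le\theta^2(e(R)^2+F^2)$ with $\theta^2=2C_1^2/(1+2C_1^2)$. This implies (3.5).

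**Step 3:** Fix $\delta$ with $\theta(1+\delta)^2<1$. Put $R_n:=16\delta^{-2}(1+\delta)^n$, and consider only those $n$ with $R_n\le R_\Gamma/(2h)$. Let $M_n:=\max_{k\le n}\|u^{R_k}\|_{L^1}$. Then $M_n\ge1$, because $\int_{T_i}u^{R}=1$. We have $e(R_0)\le\|b_i\|_a\lesssim1$, and Lemma 3.4 gives $M_0\lesssim1$.

Since $g(R_n)\le(1+\delta)^2g(R_{n+1})$, induction based on (3.5) shows that $e(R_n)\lesssim M_ng(R_n)$. By Lemma 3.4, (3.4), and $hR_n\lesssim1$,

$$\|u^{R_{n+1}}-u^{R_n}\|_{L^1}\lesssim R_n^{(d-1)/2+1/4}\,e(R_n)\lesssim M_nR_n^{-1/4}.\tag{3.6}$$

Thus $M_{n+1}\le(1+CR_n^{-1/4})M_n$. The radii grow geometrically, so $M_n\lesssim1$.

Given $R$, let $\widetilde u_i:=u^{R_n}$ for the largest $R_n\le R$. The first two assertions follow. For the third, suppose that $R_k\le K-1$. By (I2), the support of $u^{R_k}$ then meets no element with index in $\Lambda'$, so $\int_\Gamma u^{R_k}=1$. Summing (3.6) from the largest such $k\le n$ proves the third assertion. If there is no such $k$, then $K\lesssim1$, and the third assertion follows from the second. ∎

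### 3.3. Proof of Proposition 3.2

Apply Lemma 3.5 to both $i$ and $j$, with $\Lambda'=\Lambda\setminus\{i,j\}$. Let $\mathbf B$ be the $2\times2$ Gram matrix of $u_i,u_j$ with respect to $a$. By (3.2),

$$\mathbf y^T\mathbf B\mathbf y=\min\{\mathbf z^T\mathbf S_\Lambda^{-1}\mathbf z:\ \mathbf z\in\mathbb R^\Lambda,\ (\mathbf z_i,\mathbf z_j)=\mathbf y\}.$$

Hence $\mathbf B$ is a Schur complement of $\mathbf S_\Lambda^{-1}$, and $\mathbf B^{-1}=\mathbf S_\Lambda|_{\{i,j\}\times\{i,j\}}$. The diagonal entries of $\mathbf B$ are $\simeq1$, since Lemma 3.4 gives

$$1=\int_{T_i}u_i\lesssim\|u_i\|_a\le\|b_i\|_a\lesssim1.$$

Put $r:=|x_i-x_j|$, so that $K<r\le2/(Kh)$, and let $R:=K^{-1/9}r$. For large $K$, this radius is allowed in Lemma 3.5, and $R\le r/4$. By orthogonality,

$$a(u_i,u_j)=a(\widetilde u_i,\widetilde u_j)-a(\widetilde u_i-u_i,\widetilde u_j-u_j).$$

The last term is bounded by a multiple of

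$$g(R)^2\lesssim\big(K^{(d+1/2)/9-1/2}+K^{-d}\big)r^{-d}\lesssim K^{-1/9}r^{-d}.$$

For $x\in\operatorname{supp}\widetilde u_j$ and $y\in\operatorname{supp}\widetilde u_i$, we have $\zeta(x)=1$ and $|x-y|^{-d}=r^{-d}(1+\mathcal O(K^{-1/9}))$. Lemmas 3.3 and 3.5 therefore give

$$a(u_i,u_j)=-c_d\,r^{-d}\big(1+\mathcal O(K^{-1/9})\big).$$

For large $K$ we conclude that $-a(u_i,u_j)\simeq r^{-d}$ and $\det\mathbf B\simeq1$. Inverting $\mathbf B$ completes the proof. ∎

## 4. Proof of the lower bounds

From now on, $K$ is the constant of Proposition 3.2. For $\Lambda_0\subset\mathcal I$, let $\mathcal G$ be the set of indices that are $K$-isolated in $\Lambda_0$. We call $\Lambda_0$ *$\beta$-dilute* if $|\mathcal G|\ge\beta N$. Theorem 2.3 will follow from the next proposition.

**Proposition 4.1.** *Let $\Lambda_0$ be $\beta$-dilute. Let $\pi$ list $\mathcal I\setminus\Lambda_0$ first, in any fixed order, and then $\Lambda_0$ in uniformly random order. Let $P_0$ be a fixed partition. There are $c,C>0$, depending only on $\Omega,\gamma,\beta$, such that with probability at least $1-C/N$ the following hold for all matrices $\widetilde{\mathbf L}$.*

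*(i) If $\|\mathbf L_\pi-\widetilde{\mathbf L}\|_F\le c\sqrt N\,h^{d+1/2}$, then $\operatorname{St}(\widetilde{\mathbf L})\ge cN^{3/2}/\log N$.*

*(ii) If $\|\mathbf L_\pi-\widetilde{\mathbf L}\|_2\le c\,h^{d+1/2}$, then $\operatorname{St}(\widetilde{\mathbf L},P_0)\ge cN^2$.*

In Sections 4.1 and 4.2, constants may depend on $\beta$. We generate the order of $\Lambda_0$ by sorting independent *times* $t_k$, $k\in\Lambda_0$, that are uniform in $(0,1)$. When $j\in\Lambda_0$ becomes the pivot, the remaining indices are $\Lambda(j):=\{k\in\Lambda_0:t_k\ge t_j\}$. For $i,j\in\mathcal G$ with $t_i>t_j$, Proposition 3.2 gives

$$\mathbf L_\pi(i,j)=\frac{\mathbf S_{\Lambda(j)}(i,j)}{\sqrt{\mathbf S_{\Lambda(j)}(j,j)}}\simeq|x_i-x_j|^{-d}\gtrsim h^d.\tag{4.1}$$

### 4.1. Submatrices that are far from low rank

**Lemma 4.2 ([War68]).** *Consider $n$ real polynomials of degree at most $q$ in $s\le n$ variables. At the points where none of them vanishes, their signs form at most $(4eqn/s)^s$ different vectors in $\{\pm1\}^n$.*

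Divide $H$ into cubic *cells* of side $\ell:=h^{-1/2}$. The centers with index in $\mathcal G$ lie in $\lesssim\sqrt N$ cells. So there is a constant $\beta_1>0$ for which the set

$$\mathcal G_1:=\{i\in\mathcal G:\text{ the cell of }x_i\text{ contains at least }2\beta_1\sqrt N\text{ centers with index in }\mathcal G\}$$

has at least $|\mathcal G|/2$ elements. Put $\omega:=2/(\beta_1\sqrt N)$ and

$$\tau_0:=\{i\in\mathcal G_1:t_i>3/4\},\qquad\sigma_0:=\{j\in\mathcal G:1/4<t_j<1/2\}.$$

Let $\lambda\ge8$ be a constant, to be fixed below. A *separated pair of size $m$* consists of sets $\tau\subset\tau_0$ and $\sigma\subset\sigma_0$, each with $m$ elements, such that

$$|x_i-x_{i'}|\ge\lambda\ell\quad\text{for distinct }i,i'\in\tau,\qquad|t_j-t_{j'}|\ge2\omega\quad\text{for distinct }j,j'\in\sigma.$$

Thus the rows are separated in space and the columns are separated in time.

**Lemma 4.3.** *There are constants $\lambda$ and $c_0>0$ such that the following holds with probability $1-\mathcal O(1/N)$. Let $(\tau,\sigma)$ be any separated pair of size $m\ge m_0:=\lceil16\log_2N\rceil$, and let $\mathbf Y\in\mathbb R^{\tau\times\sigma}$ have rank at most $m/200$. Then more than $m^2/100$ entries of $\mathbf Y-\mathbf L_\pi|_{\tau\times\sigma}$ exceed $c_0h^{3d/2}$ in modulus.*

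*Proof.* Fix disjoint sets $\tau=\{i_1,\dots,i_m\}\subset\mathcal G_1$ and $\sigma=\{j_1,\dots,j_m\}\subset\mathcal G$. Condition on their $2m$ times, and assume that these make the pair separated. In Steps 1–3 we bound the conditional probability that the assertion fails for this pair.

**Step 1: independent bits.** The *windows* $I_\nu:=(t_{j_\nu}-\omega,t_{j_\nu}+\omega)$ are disjoint subintervals of $(0,1)$, and $m\le1+1/(8\omega)$. Let $Q_\mu$ consist of the indices in $\mathcal G\setminus(\tau\cup\sigma)$ whose centers lie in the cell of $x_{i_\mu}$. These sets are disjoint, and

$$|Q_\mu|\ge2\beta_1\sqrt N-m-1\ge\beta_1\sqrt N.$$

Call $(\mu,\nu)$ *occupied* if $t_k\in I_\nu$ for some $k\in Q_\mu$. In that case, let $k_{\mu\nu}$ be the smallest such index. If $E$ is a set of pairs, of which $n_\mu$ have first component $\mu$, the probability that none of them is occupied equals

$$\prod_\mu(1-2\omega n_\mu)^{|Q_\mu|}\le e^{-4|E|}.$$

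Hence at least $3m^2/4$ pairs are occupied, except with probability at most $2^{m^2}e^{-m^2}\le2^{-m^2/4}$. Assume that this is the case.

Put $r_{\mu\nu}:=|x_{i_\mu}-x_{j_\nu}|$, and let $\mathcal U$ be the set of occupied pairs with $r_{\mu\nu}\ge\lambda\ell/2$. For each $\nu$, this inequality fails for at most one $\mu$. Therefore $|\mathcal U|\ge m^2/2$.

Now condition on which window, if any, contains the time of each index. This determines $\mathcal U$ and the indices $k_{\mu\nu}$, which are distinct. Condition further on all times except those of the $k_{\mu\nu}$ with $(\mu,\nu)\in\mathcal U$. The remaining times are independent and uniform in their windows. So

$$\xi_{\mu\nu}:=\operatorname{sign}(t_{k_{\mu\nu}}-t_{j_\nu}),\qquad(\mu,\nu)\in\mathcal U,$$

are independent fair signs.

**Step 2: the matrix entries determine the bits.** Put $\mathbf M_{\mu\nu}:=\mathbf S_{\Lambda(j_\nu)}(i_\mu,j_\nu)$. The set $\Lambda(j_\nu)$ consists of a part $\Lambda^{(\nu)}$ that is fixed by the conditioning, together with those $k_{\mu'\nu}$, $(\mu',\nu)\in\mathcal U$, for which $\xi_{\mu'\nu}=1$. The fixed part contains $j_\nu$ and all of $\tau$. Let $\mathbf M^0_{\mu\nu}:=\mathbf S_{\Lambda^{(\nu)}}(i_\mu,j_\nu)$.

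For distinct $i,j,k\in\mathcal G\cap\Lambda$ with $\Lambda\subset\Lambda_0$, one elimination step and Proposition 3.2 give

$$\mathbf S_\Lambda(i,j)-\mathbf S_{\Lambda\setminus\{k\}}(i,j)=\frac{\mathbf S_\Lambda(i,k)\mathbf S_\Lambda(k,j)}{\mathbf S_\Lambda(k,k)}\simeq|x_i-x_k|^{-d}|x_k-x_j|^{-d}.\tag{4.2}$$

We pass from $\Lambda^{(\nu)}$ to $\Lambda(j_\nu)$ by adding one index at a time. All increments (4.2) are positive, and $|x_{k_{\mu'\nu}}-x_{i_{\mu'}}|\le2\ell$.

Let $(\mu,\nu)\in\mathcal U$. If $\xi_{\mu\nu}=1$, the increment due to $k_{\mu\nu}$ alone shows that

$$\mathbf M_{\mu\nu}-\mathbf M^0_{\mu\nu}\ge c'\ell^{-d}r_{\mu\nu}^{-d}.$$

If $\xi_{\mu\nu}=-1$, then, with sums over all $\mu'\ne\mu$ such that $(\mu',\nu)\in\mathcal U$,

$$\mathbf M_{\mu\nu}-\mathbf M^0_{\mu\nu}\lesssim\sum_{\mu'}|x_{i_\mu}-x_{i_{\mu'}}|^{-d}r_{\mu'\nu}^{-d}\lesssim r_{\mu\nu}^{-d}\sum_{\mu'}\big(|x_{i_\mu}-x_{i_{\mu'}}|^{-d}+r_{\mu'\nu}^{-d}\big)\lesssim(\lambda\ell)^{-d}r_{\mu\nu}^{-d}.$$

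The second inequality holds because one of the two distances is at least $r_{\mu\nu}/2$. The third holds because the points $x_{i_{\mu'}}$ are $\lambda\ell$-separated in the $(d-1)$-dimensional plane $H$, and all distances in the sum are at least $\lambda\ell/2$.

Neither $c'$ nor the hidden constants depend on $\lambda$. Fix $\lambda$ so large that the last bound is at most $\frac{c'}3\ell^{-d}r_{\mu\nu}^{-d}$. Define

$$\vartheta_{\mu\nu}:=\mathbf M^0_{\mu\nu}+\tfrac{2c'}3\ell^{-d}r_{\mu\nu}^{-d},\qquad1\le\mu,\nu\le m.$$

These thresholds are fixed by the conditioning. Since $r_{\mu\nu}\le1/h$, we have

$$\xi_{\mu\nu}(\mathbf M_{\mu\nu}-\vartheta_{\mu\nu})\ge\tfrac{c'}3h^{3d/2}\qquad\text{for all }(\mu,\nu)\in\mathcal U.\tag{4.3}$$

**Step 3: counting.** Suppose that some $\mathbf Y$ violates the assertion. Multiply its $\nu$-th column by $\sqrt{\mathbf S_{\Lambda(j_\nu)}(j_\nu,j_\nu)}\simeq1$. The result has the form $\mathbf X\mathbf Z^T$ with $\mathbf X,\mathbf Z\in\mathbb R^{m\times r}$ and $r:=\lfloor m/200\rfloor\ge1$. If $c_0$ is small enough, (4.1) and (4.3) show that

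$$\xi_{\mu\nu}=\operatorname{sign}\big((\mathbf X\mathbf Z^T)_{\mu\nu}-\vartheta_{\mu\nu}\big)$$

for all but at most $m^2/100$ pairs in $\mathcal U$. A small generic perturbation of $\mathbf X$ and $\mathbf Z$ preserves this and makes all $m^2$ expressions $(\mathbf X\mathbf Z^T)_{\mu\nu}-\vartheta_{\mu\nu}$ non-zero.

These expressions are quadratic polynomials in $2mr$ variables. By Lemma 4.2, the number of their sign vectors is at most

$$(4em/r)^{2mr}\le(800e)^{m^2/100}\le2^{m^2/8}.$$

The exceptional pairs can be chosen in at most $(100e)^{m^2/100}\le2^{m^2/8}$ ways. So at most $2^{m^2/4}$ of the $2^{|\mathcal U|}\ge2^{m^2/2}$ equally likely vectors $\xi$ permit a violation. Together with Step 1, the failure probability for $(\tau,\sigma)$ is at most $2\cdot2^{-m^2/4}$.

**Step 4: union bound.** For $m\ge m_0$ there are at most $N^{2m}\le2^{m^2/8}$ choices of $(\tau,\sigma)$. Finally, $\sum_{m\ge m_0}2\cdot2^{-m^2/8}\lesssim1/N$. ∎

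### 4.2. From submatrices to partitions

*Proof of Proposition 4.1 (i).* By Chernoff's inequality, with probability $1-\mathcal O(1/N)$ we have $|\tau_0|,|\sigma_0|\gtrsim N$, and every interval of length $4\omega$ contains $\lesssim\sqrt N$ of the times. Assume these properties and the conclusion of Lemma 4.3.

Join two indices of $\tau_0$ if their centers are closer than $\lambda\ell$, and two indices of $\sigma_0$ if their times are closer than $2\omega$. In both graphs, all degrees are smaller than some integer $n_*\simeq\sqrt N$.

Call an entry in $\tau_0\times\sigma_0$ *bad* if $\mathbf L_\pi$ and $\widetilde{\mathbf L}$ differ there by more than $c_0h^{3d/2}$. The number of bad entries is at most $(c/c_0)^2Nh^{1-d}$. For small $c$, this is at most $|\tau_0||\sigma_0|/800$.

Let $P$ be any partition, and intersect its blocks with $\tau_0\times\sigma_0$. This increases neither ranks nor sizes. The blocks in which the proportion of bad entries is at most $1/400$ cover at least half of $\tau_0\times\sigma_0$. Let $\tau\times\sigma$ be a non-empty block of this kind, and put $n:=\min\{|\tau|,|\sigma|\}$. We claim that

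$$\operatorname{rank}\widetilde{\mathbf L}|_{\tau\times\sigma}\gtrsim\frac n{\sqrt N\log N}.\tag{4.4}$$

Let $m:=\lfloor n/(2n_*)\rfloor$.

**Case 1:** $m<m_0$. Then $n\lesssim\sqrt N\log N$. The block contains an entry that is not bad. By (4.1), and since $h$ is small, $\widetilde{\mathbf L}$ does not vanish there. So the rank is at least $1$, which gives (4.4).

**Case 2:** $m\ge m_0$. Color each graph properly with $n_*$ colors. Cut each color class of $\tau$ and of $\sigma$ into groups of exactly $m$ indices. On each side, fewer than $n_*m\le n/2$ indices are left over. Every row group and every column group form a separated pair, and the products of these groups tile at least a quarter of $\tau\times\sigma$. One of the products therefore contains at most $m^2/100$ bad entries. By Lemma 4.3, the rank of $\widetilde{\mathbf L}$ on it exceeds $m/200\gtrsim n/\sqrt N$. This proves (4.4).

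By (4.4), the block contributes $\gtrsim|\tau||\sigma|/(\sqrt N\log N)$ to the storage. The total area of these blocks is $\gtrsim N^2$, and the assertion follows. ∎

*Proof of Proposition 4.1 (ii).* Sort $\mathcal G$ by one coordinate in $H$, and let $\mathcal G'$ and $\mathcal G''$ be its first and last thirds. A strip of width $s$ in $D$ contains $\lesssim(1+s)h^{2-d}$ centers. The middle third has $\gtrsim N$ elements, so $|x_i-x_j|\simeq1/h$ for $i\in\mathcal G'$ and $j\in\mathcal G''$.

Intersect the blocks of $P_0$ with $\mathcal G'\times\mathcal G''$. Cut each resulting block along its longer side into as many square blocks as possible, and discard the rest. If $n_b$ denotes the side length of the square $b$, then

$$\sum_bn_b^2\ge\tfrac12|\mathcal G'||\mathcal G''|\gtrsim N^2,\qquad\operatorname{St}(\widetilde{\mathbf L},P_0)\ge\sum_bn_b\operatorname{rank}\widetilde{\mathbf L}|_b.$$

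The squares do not depend on the times.

List the $2n_b$ indices of a square $b$ by increasing time. Let $m=m_b$ be the number of places where a column index is immediately followed by a row index. If $m\ge1$, these places give indices with

$$t_{j_1}<t_{i_1}<t_{j_2}<t_{i_2}<\dots<t_{j_m}<t_{i_m}.$$

By (4.1), the matrix $\big(h^{-d}\mathbf L_\pi(i_\mu,j_\nu)\big)_{\mu,\nu}$ is lower triangular, and its entries on and below the diagonal lie in a fixed interval $[c'',C'']$ with $c''>0$. Let $s_1\ge\dots\ge s_m$ be its singular values, and let $k=\lfloor m/5\rfloor$. Its determinant satisfies

$$(c'')^m\le s_1\cdots s_m\le(C''m)^k\,s_{k+1}^{m-k}.$$

Since $k/(m-k)\le1/4$ and $m\le N\lesssim h^{-2}$, we get $s_{k+1}\gtrsim m^{-1/4}\gtrsim h^{1/2}$. For small $c$, the hypothesis therefore forces $\operatorname{rank}\widetilde{\mathbf L}|_b\ge k+1\ge m_b/5$.

It remains to bound $Z:=\sum_bn_bm_b$ from below. We have $\mathbb Em_b=n_b/2$, so $\mathbb EZ\gtrsim N^2$. Changing one time $t_i$ changes $m_b$ by at most $1$, and only for squares that involve $i$. The side lengths of these squares sum to at most $N$, so $Z$ changes by at most $N$. The bounded differences inequality gives $Z\ge\frac12\mathbb EZ$, except with probability exponentially small in $N$. ∎

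### 4.3. Random sets are dilute: conclusion of the proof of Theorem 2.3

**Lemma 4.4.** *There are constants $p,\beta>0$ with the following property. If each index is put into $\Lambda_0$ independently with probability $p$, then $\Lambda_0$ is $\beta$-dilute with probability $1-\mathcal O(N^{-1/2})$.*

*Proof.* Let $p\le1/2$, and let $\mathcal I_0$ be the set of indices satisfying (I1). Then $|\mathcal I_0|\gtrsim N$. Fix $i\in\mathcal I_0$ and condition on $i\in\Lambda_0$. Condition (I2) fails with probability $\lesssim p$.

Given $k$, put $s_k:=|x_k-x_i|^{1/6}$. The ball $B(x_k,2+s_k)$ contains at least $\max\{1,cs_k\}$ centers other than $x_i$. So (I3) fails at $k$ with probability at most

$$p^{\max\{1,cs_k\}}\le2p\,2^{-cs_k}.\tag{4.5}$$

The sum of these bounds over $k$ is $\lesssim p$.

Let $Y_i$ be the indicator of the event that $i\in\Lambda_0$, that (I2) holds, and that (I3) holds at all $k$ with $|x_k-x_i|\le N^{1/10}$. For a small constant $p$, we have $\mathbb EY_i\ge p/2$. The variable $Y_i$ depends only on the indices with centers in $B(x_i,2N^{1/10})$. It is thus correlated with $\lesssim N^{1/5}$ of the others, and $\sum_iY_i$ has variance $\lesssim N^{6/5}$. By Chebyshev's inequality, $\sum_iY_i\ge p|\mathcal I_0|/4$ with probability $1-\mathcal O(N^{-4/5})$.

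Finally, by (4.5), the probability that (I3) fails for some $i\in\mathcal I_0\cap\Lambda_0$ at some $k$ with $|x_k-x_i|>N^{1/10}$ is at most $N^22^{-cN^{1/60}}$. ∎

*Proof of Theorem 2.3.* Draw $\Lambda_0$ as in Lemma 4.4. List first its complement and then $\Lambda_0$, in independent uniformly random orders. By symmetry, the resulting ordering is uniformly distributed. Condition on $\Lambda_0$ and on the order of the complement. By Lemma 4.4, the conclusions of Proposition 4.1 hold with total probability $1-\mathcal O(N^{-1/2})$.

For $\widetilde{\mathbf L}:=h^{-d/2}\widetilde{\mathbf C}$, assumption (2.2) gives $\|\mathbf L_\pi-\widetilde{\mathbf L}\|_2\lesssim ch^{d+1/2}$. Since $\|\cdot\|_F\le\sqrt N\|\cdot\|_2$, both parts of the proposition apply if $c$ is small. ∎

## 5. Proof of the upper bounds

In this section we return to the original unit of length. We use one result of [FMP16], which we now recall.

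For an open cube $B$ and $\rho\subset\mathcal I$, let $\mathcal H_{h,0}(B,\rho)$ consist of all $v\in H^1(B)$ with the following three properties:

- $v$ is harmonic in $B\setminus\Gamma$;
- the jump of its normal derivative on $B\cap\Gamma$ is a linear combination of the $\chi_i$, $i\in\rho$;
- $\int_{T_i}v=0$ for all $i\in\rho$ with $\overline{T_i}\subset B$.

For concentric cubes $B_R$ of side $R$, put

$$\|v\|_{h,R}^2:=(h/R)^2\|\nabla v\|^2_{L^2(B_R)}+R^{-2}\|v\|^2_{L^2(B_R)}.$$

**Lemma 5.1 ([FMP16, Lemma 3.11], with $q=\kappa=1/2$).** *There is a constant $c_*>0$ such that the following holds for $R\le1$, $\rho\subset\mathcal I$, and $k\in\mathbb N$ with $kh\le c_*R$. There is a space $\widehat W\subset H^1(B_{5R/4})$ of dimension $\lesssim k^{d+1}$ such that*

$$\min_{\widehat w\in\widehat W}\|v-\widehat w\|_{h,5R/4}\le2^{-k}\|v\|_{h,3R/2}\qquad\text{for all }v\in\mathcal H_{h,0}(B_{3R/2},\rho).$$

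For a half-open cube $Q\subset\mathbb R^d$ and its concentric dilate $4Q$, define

$$\tau_Q:=\{i:x_i\in Q\},\qquad\tau_Q^*:=\{i:x_i\in4Q\}.$$

**Lemma 5.2.** *Let $Q$ have side $s\in[4h,1/2]$, and let $\rho\subset\tau_Q^*$ and $k\in\mathbb N$. There is a subspace $Y(Q,\rho)\subset\mathbb R^{\tau_Q}$ of dimension $\lesssim k^{d+1}$, whose vectors vanish on $\rho\cap\tau_Q$, such that*

$$\operatorname{dist}\big((\mathbf V\mathbf z)|_{\tau_Q},Y(Q,\rho)\big)\lesssim2^{-k}\|\mathbf z\|_2$$

*for all $\mathbf z\in\mathbb R^N$ with $\mathbf z|_{\tau_Q^*\setminus\rho}=0$ and $(\mathbf V\mathbf z)|_\rho=0$.*

*Proof.* Assume $\tau_Q\neq\emptyset$. Let $B_R$ be the interior of $2Q$, so that $R=2s$. If $kh>c_*R$, then $|\tau_Q|\lesssim k^{d-1}$, and we take all vectors that vanish on $\rho\cap\tau_Q$.

Otherwise, consider $v:=\widetilde V(\sum_i\mathbf z_i\chi_i)$. Every element meeting $B_{3R/2}$ has its index in $\tau_Q^*$, so $v\in\mathcal H_{h,0}(B_{3R/2},\rho)$. The continuity of $\widetilde V$ gives $\|v\|_{h,3R/2}\lesssim R^{-1}h^{(d-1)/2}\|\mathbf z\|_2$. With $\widehat w$ from Lemma 5.1, a cut-off and the trace inequality yield

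$$\|v-\widehat w\|_{L^2(\Gamma\cap B_R)}\lesssim\frac Rh\|v-\widehat w\|_{h,5R/4}\lesssim2^{-k}h^{(d-3)/2}\|\mathbf z\|_2.$$

For $i\in\tau_Q$ we have $T_i\subset B_R$ and $(\mathbf V\mathbf z)_i=\int_{T_i}v$. Hence the vector $(\int_{T_i}\widehat w)_{i\in\tau_Q}$ approximates $(\mathbf V\mathbf z)|_{\tau_Q}$ with error $\lesssim2^{-k}h^{d-2}\|\mathbf z\|_2$. Setting its coordinates in $\rho$ to zero does not increase the error. Let $Y(Q,\rho)$ be the space of vectors obtained in this way from $\widehat W$. ∎

In the following proofs we assume $h\le1/16$, since otherwise $N\lesssim1$. We renumber the indices so that $\pi$ is the identity, and write $\mathbf C=\mathbf C_\pi$.

*Proof of Theorem 2.5 (i).* Tile $\mathbb R^d$ by cubes of side $\sqrt h$. There are $\lesssim\sqrt N$ cubes $Q$ with $\tau_Q\ne\emptyset$, and each has $|\tau_Q^*|\lesssim\sqrt N$. Keep the blocks $\tau_Q\times\tau_Q^*$ of $\mathbf C$ unchanged. Each of them costs $\lesssim N$.

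The $j$-th column of $\mathbf C$ is $\mathbf V\mathbf z^j$, where $\mathbf z^j:=\mathbf C^{-T}\mathbf e_j$. We have

$$\mathbf z^j_i=0\ \text{ for }i>j,\qquad(\mathbf V\mathbf z^j)_i=0\ \text{ for }i<j,\qquad\|\mathbf z^j\|_2\lesssim h^{-d/2}.$$

For $j\notin\tau_Q^*$, Lemma 5.2 therefore applies with $\rho_j:=\{i\in\tau_Q^*:i<j\}$. Replace $\mathbf C|_{\tau_Q\times\{j\}}$ by its projection onto $Y(Q,\rho_j)$. This preserves triangularity.

As $j$ varies, $\rho_j$ takes at most $|\tau_Q^*|+1$ values. Grouping the columns by this value gives $\lesssim\sqrt N$ blocks of rank $\lesssim k^{d+1}$. Their total cost is

$$\lesssim k^{d+1}\big(\sqrt N\,|\tau_Q|+N\big)\lesssim k^{d+1}N.$$

Summing over $Q$ gives $\operatorname{St}(\widetilde{\mathbf C})\lesssim k^{d+1}N^{3/2}$. Every entry of the error is $\lesssim2^{-k}h^{-d/2}$. By (2.1), some $k\simeq\log(N/\varepsilon)$ suffices. ∎

*Proof of Theorem 2.5 (ii).* We start from the usual recursive block elimination. For $0\le\nu\le n$, divide $\mathcal I$ into consecutive intervals of length $2^{n-\nu}$, the last one possibly shorter. Let $\mathbf C_\nu$ be the corresponding block diagonal part of $\mathbf C$. Then $\mathbf C_0=\mathbf C$, the matrix $\mathbf C_n$ is diagonal, and

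$$\mathbf C=\mathbf F_1\cdots\mathbf F_n\mathbf C_n,\qquad\mathbf F_\nu:=\mathbf C_{\nu-1}\mathbf C_\nu^{-1}.$$

The matrix $\mathbf F_\nu$ differs from the identity only in the blocks $I_2\times I_1$, where $I_1,I_2$ are the two sons of an interval $I$ of level $\nu-1$. With $J:=\{1,\dots,\max I_1\}$, triangularity shows that this block is

$$\mathbf C|_{I_2\times I_1}(\mathbf C|_{I_1\times I_1})^{-1}=\big(\mathbf V|_{I_2\times J}(\mathbf V|_{J\times J})^{-1}\big)\big|_{I_2\times I_1}.$$

Its $j$-th column is $(\mathbf V\mathbf z)|_{I_2}$, where $\mathbf z$ is supported in $J$, $(\mathbf V\mathbf z)|_J=\mathbf e_j$, and $\|\mathbf z\|_2\lesssim h^{-d}$. For $j\notin\tau_Q^*$, Lemma 5.2 applies with $\rho=J\cap\tau_Q^*$. This set does not depend on $j$.

Consider the dyadic cubes with side in $[4h,1/2]$. Denote the parent of $Q$ by $Q^+$, and set $\tau^*_{Q^+}:=\mathcal I$ for the largest cubes. Note that $\tau_Q^*\subset\tau^*_{Q^+}$. The blocks

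$$(I_2\cap\tau_Q)\times\big(I_1\cap(\tau^*_{Q^+}\setminus\tau_Q^*)\big),$$

together with the blocks $(I_2\cap\tau_Q)\times(I_1\cap\tau_Q^*)$ for the smallest cubes, partition $I_2\times I_1$. By Lemma 5.2, the blocks of the first kind have approximants of rank $\lesssim k^{d+1}$. Those of the second kind have bounded size and are kept. Every index occurs in $\lesssim\log N$ blocks. Summing over the intervals $I$, we obtain matrices $\widetilde{\mathbf F}_\nu$ with

$$\operatorname{St}(\widetilde{\mathbf F}_\nu)\lesssim k^{d+1}N\log N,\qquad\|\mathbf F_\nu-\widetilde{\mathbf F}_\nu\|_2\le\varepsilon':=CN2^{-k}h^{-d}.$$

Since $\mathbf C$ is triangular, $\mathbf C_\nu^{-1}$ is a block diagonal part of $\mathbf C^{-1}$. So every partial product $\mathbf F_{\mu+1}\cdots\mathbf F_\nu=\mathbf C_\mu\mathbf C_\nu^{-1}$ has norm at most $\kappa:=\|\mathbf C\|_2\|\mathbf C^{-1}\|_2\lesssim h^{-1/2}$. Also, $\mathbf F_{\mu+1}\cdots\mathbf F_n\mathbf C_n=\mathbf C_\mu$ has norm at most $\|\mathbf C\|_2$. Expanding the perturbed product gives

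$$\|\mathbf C-\widetilde{\mathbf F}_1\cdots\widetilde{\mathbf F}_n\mathbf C_n\|_2\le\big((1+\kappa\varepsilon')^n-1\big)\|\mathbf C\|_2.$$

Choose $k\simeq\log(N/\varepsilon)$ large enough. Finally, absorb the diagonal matrix $\mathbf C_n$ into $\widetilde{\mathbf F}_n$, which changes no rank. ∎

## 6. Extensions

### 6.1. Factorizations with a small residual

Part (ii) of [FMP16, Theorem 2.11] measures the residual of the factorization instead of the error in the factor. The lower bound persists for this criterion, at the price of one more power of $h$.

**Corollary 6.1.** *There are constants $c,C>0$ such that the following holds for all but a fraction $CN^{-1/2}$ of the orderings $\pi$. Every $\pi$-triangular matrix $\widetilde{\mathbf C}$ with*

$$\|\mathbf V-\widetilde{\mathbf C}\widetilde{\mathbf C}^T\|_2\le c\,h^{d+2}\|\mathbf V\|_2$$

*satisfies $\operatorname{St}(\widetilde{\mathbf C})\ge cN^{3/2}/\log N$.*

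*Proof.* Put $\widetilde{\mathbf L}=h^{-d/2}\widetilde{\mathbf C}$ and $\mathbf E=\widetilde{\mathbf L}\widetilde{\mathbf L}^T-\mathbf A$, so that $\|\mathbf E\|_2\lesssim ch^{d+1}$. For small $c$ and $0\le t\le1$, the matrix $\mathbf A+t\mathbf E$ is positive definite with uniformly bounded inverse. Let $\mathbf L(t)$ be its Cholesky factor for the ordering $\pi$. Changing the signs of columns changes no rank, so we may assume $\widetilde{\mathbf L}=\mathbf L(1)$.

The matrix $\mathbf X=\mathbf L(t)^{-1}\mathbf L'(t)$ is $\pi$-triangular and satisfies $\mathbf X+\mathbf X^T=\mathbf L(t)^{-1}\mathbf E\mathbf L(t)^{-T}$. Hence $\|\mathbf X\|_F\le\|\mathbf X+\mathbf X^T\|_F\lesssim\|\mathbf E\|_F$, and

$$\|\mathbf L'(t)\|_F\lesssim h^{-1/2}\sqrt N\,\|\mathbf E\|_2\lesssim c\sqrt N\,h^{d+1/2}.$$

Integrate over $t$, and apply Proposition 4.1 (i) as in Section 4.3. ∎

### 6.2. Coarse-to-fine orderings

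Let $0<\alpha\le1$. Call an ordering *$\alpha$-maximin* if, at each step after the first, the distance of the chosen center from the previously chosen ones is at least $\alpha$ times the largest such distance among the remaining centers. For $\alpha=1$ this is the rule of [Gui18, SSO21]. For the simple-layer operator, following this rule up to a constant does not guarantee compressibility.

**Corollary 6.2.** *There are constants $\alpha,c>0$ such that, for sufficiently large $N$, some $\alpha$-maximin ordering $\pi$ has the following property. Every matrix $\widetilde{\mathbf C}$ satisfying (2.2) has $\operatorname{St}(\widetilde{\mathbf C})\ge cN^{3/2}/\log N$.*

*Proof.* Let $\Lambda_0$ be a maximal set of indices that satisfy (I1) and whose centers have mutual distances greater than $K$. Then $|\Lambda_0|\gtrsim N$. Every center is within distance $2$ of a center with index outside $\Lambda_0$. So all indices of $\Lambda_0$ are $K$-isolated.

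Order $\mathcal I\setminus\Lambda_0$ by the exact maximin rule within this set, and append $\Lambda_0$ in any order. If a center in the first part is chosen at distance $s$, then $s\gtrsim1$, and all remaining centers have distance at most $s+2$. In the second part, all distances are $\simeq1$. Every such ordering is therefore $\alpha$-maximin with $\alpha\gtrsim1$. By Proposition 4.1 (i), most of them have the stated property. ∎

We make no claim about the exact maximin ordering or about pivoting by the largest diagonal entry.

## References

[AFM21] N. Angleitner, M. Faustmann, J. M. Melenk, *Approximating inverse FEM matrices on non-uniform meshes with $\mathcal H$-matrices*, arXiv:2005.04999.

[AFR85] N. Alon, P. Frankl, V. Rödl, *Geometrical realization of set systems and probabilistic communication complexity*, Proc. 26th IEEE Symposium on Foundations of Computer Science (1985).

[Beb05] M. Bebendorf, *Hierarchical LU decomposition-based preconditioners for BEM*, Computing 74 (2005).

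[Beb07] M. Bebendorf, *Why finite element discretizations can be factored by triangular hierarchical matrices*, SIAM J. Numer. Anal. 45 (2007).

[BH03] M. Bebendorf, W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math. 95 (2003).

[BZTK21] W. Boukaram, S. Zampini, G. Turkiyyah, D. Keyes, *H2OPUS-TLR: High performance tile low rank symmetric factorizations using adaptive randomized approximation*, arXiv:2108.11932.

[CDY09] E. Candès, L. Demanet, L. Ying, *A fast butterfly algorithm for the computation of Fourier integral operators*, Multiscale Model. Simul. 7 (2009).

[FMP16] M. Faustmann, J. M. Melenk, D. Praetorius, *Existence of $\mathcal H$-matrix approximants to the inverses of BEM matrices: the simple-layer operator*, Math. Comp. 85 (2016), 119–152; arXiv:1311.5028.

[FMP17] M. Faustmann, J. M. Melenk, D. Praetorius, *Existence of $\mathcal H$-matrix approximants to the inverse of BEM matrices: the hyper-singular integral operator*, IMA J. Numer. Anal. 37 (2017); arXiv:1503.01943.

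[GKL09] L. Grasedyck, R. Kriemann, S. Le Borne, *Domain decomposition based $\mathcal H$-LU preconditioning*, Numer. Math. 112 (2009).

[Gui18] J. Guinness, *Permutation and grouping methods for sharpening Gaussian process approximations*, Technometrics 60 (2018).

[Hac99] W. Hackbusch, *A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I*, Computing 62 (1999).

[HMP26] M. Hauck, C. Ma, D. Peterseim, *Local approximation of $A$-harmonic functions and the super-localization conjecture*, arXiv:2610.25230.

[KM19] M. Karkulik, J. M. Melenk, *$\mathcal H$-matrix approximability of inverses of discretizations of the fractional Laplacian*, arXiv:1808.04274.

[MP14] A. Målqvist, D. Peterseim, *Localization of elliptic multiscale problems*, Math. Comp. 83 (2014), 2583–2603.

[Owh17] H. Owhadi, *Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games*, SIAM Rev. 59 (2017).

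[PR94] P. Pudlák, V. Rödl, *Some combinatorial-algebraic problems from complexity theory*, Discrete Math. 136 (1994).

[SS11] S. A. Sauter, C. Schwab, *Boundary Element Methods*, Springer, 2011.

[SSO21] F. Schäfer, T. J. Sullivan, H. Owhadi, *Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity*, Multiscale Model. Simul. 19 (2021); arXiv:1706.02205.

[Tyr96] E. Tyrtyshnikov, *Mosaic-skeleton approximations*, Calcolo 33 (1996).

[War68] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. 133 (1968), 167–178.
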